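# A Short Proof of Metric Subregularity for Subsmooth Generalized Constraint Equations under a Normal Cone Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Yang, and Zhang proved that a generalized constraint equation with closed data in Banach spaces is metrically subregular at a solution if it is subsmooth there and a Clarke normal cone inclusion holds, with one constant $\tau$, at all nearby boundary points of the solution set. We give a short proof from completeness and the Hahn–Banach theorem, without the approximate projection theorem or subdifferential calculus. It yields the error estimate with every constant larger than $\tau$. The corresponding necessary condition, for Fréchet normals, is also proved without calculus. The Asplund space version of the sufficient condition needs one further tool, the fuzzy sum rule.

## 1. Introduction

Let $f$ be an extended-real-valued function on a Banach space $X$. A local error bound for the inequality $f(x)\le 0$ estimates the distance from $x$ to the solution set by a multiple of $\max\{f(x),0\}$, for all $x$ near a given solution. Such an inequality is a special case of the generalized constraint equation

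$$b\in F(x)\quad\text{subject to }x\in A. \tag{GCE}$$

Throughout, $X$ and $Y$ are real Banach spaces, $F:X\rightrightarrows Y$ has closed graph, $A\subseteq X$ is closed, and $b\in Y$. The solution set $S:=A\cap F^{-1}(b)$ is therefore closed. One calls (GCE) *metrically subregular* at $a\in S$ if, for some $\kappa,\rho>0$,

$$d(x,S)\le\kappa\big(d(b,F(x))+d(x,A)\big)\quad\forall x\in B(a,\rho). \tag{1.1}$$

Zheng and Ng studied this property through normal cones and coderivatives, first for convex data [1] and then for sets and multifunctions [2, 3] satisfying forms of the subsmoothness of Aussel, Daniilidis, and Thibault [4]. The main theorem of He, Yang, and Zhang [5, Theorem 4.3] derives (1.1) from subsmoothness of (GCE) at $a$ and a bounded decomposition of the Clarke normals to $S$ near $a$.

The proof in [5] rests on two auxiliary results. The first is the approximate projection theorem of Zheng and Ng [2], usually proved by Ekeland's principle and a subdifferential sum rule. It supplies an almost nearest point of $S$ together with a suitable normal. The second [5, Proposition 3.3] converts subsmoothness into inequalities for $d(b,F(x))$ and $d(x,A)$. Both that proposition and the final argument split into cases according to whether $F(x)$ comes close to $b$.

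Huang, He, and Wei [6, Theorem 4.3] later proved a close variant, using the same projection theorem and a distance characterization of subsmooth sets. Primal criteria, such as those of Wei, Théra, and Yao [7], use a tangential projection theorem of Shen, Yao, and Zheng [8] (see [7, Lemma 2.1]).

In this paper we prove the theorem of [5] from the definitions, as Theorem 4.2 below. Three observations shorten the argument.

1. No almost nearest point is needed. It is enough that the chosen $u\in S$ be no farther from $x$ than $a$ is, so no parameter has to be adjusted to $d(x,S)$.
2. The Clarke tangent cone is convex, so one application of the Hahn–Banach theorem gives the required normal. No sum rule is needed.
3. If $x$ is near $a$ and violates (1.1), the points of $F(x)$ and $A$ that witness the violation are automatically near $b$ and $a$. Subsmoothness applies to them directly, which removes the intermediate proposition and both case distinctions.

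The plan of testing the decomposition against $x-u$ comes from [2, 3, 5], and our tangent estimate is a weaker form of the one in [8]. Following a completeness argument by a separation goes back to Bishop and Phelps [9]. Our constant improves the one in [5], but constants tending to $\tau$ already occur in the proof in [6]. The contribution here is the simpler proof.

We also recover Theorems 4.1 and 4.4 and Corollary 4.9 of [5]. Its results on limiting coderivatives and tangent derivatives are not treated.

## 2. Preliminaries

We write $B(a,\rho)$ for an open ball, $B_{X^*}$ for the closed unit ball of the dual space, $\operatorname{bd}(S)$ for the boundary of $S$, and $\operatorname{Gr}(F)$ for the graph of $F$. The distance to the empty set is $+\infty$.

Let $\Omega$ be a closed set and $u\in\Omega$. A vector $h$ belongs to the *Clarke tangent cone* $T_c(\Omega,u)$ if, whenever $u_n\to u$ in $\Omega$ and $t_n\downarrow0$, there are $h_n\to h$ with $u_n+t_nh_n\in\Omega$. This cone is convex: to add a second tangent vector to $h$, apply its defining property to the points $u_n+t_nh_n$. The *Clarke* and *Fréchet normal cones* are

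$$N_c(\Omega,u):=\{u^*:\langle u^*,h\rangle\le0\ \ \forall h\in T_c(\Omega,u)\},$$

$$\widehat N(\Omega,u):=\Big\{u^*:\limsup_{z\to u,\ z\in\Omega}\frac{\langle u^*,z-u\rangle}{\|z-u\|}\le0\Big\}.$$

Both equal $\{0\}$ at interior points. For $u\in S$, the *Clarke coderivative* of $F$ is given by

$$D_c^*F(u,b)(y^*):=\{x^*:(x^*,-y^*)\in N_c(\operatorname{Gr}(F),(u,b))\},$$

and we abbreviate

$$K(u):=D_c^*F(u,b)(B_{Y^*})+\big(N_c(A,u)\cap B_{X^*}\big).$$

We use the Hahn–Banach theorem in this form: a real sublinear function has a linear minorant that agrees with it at any one prescribed point.

The next lemma is the weak form of Ekeland's principle [10] for the function $\|x-\cdot\|$; compare Penot's petal theorem [11]. We include its short proof.

**Lemma 2.1.** *Let $a\in S$, $x\in X$, and $\varepsilon>0$. There is $u\in S$ such that $\|x-u\|\le\|x-a\|$ and*

$$\|x-u\|\le\|x-z\|+\varepsilon\|z-u\|\quad\forall z\in S. \tag{2.1}$$

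*Proof.* Put $u_0:=a$. Given $u_n$, let $g_n(z):=\|x-z\|+\varepsilon\|z-u_n\|$ and choose $u_{n+1}\in S$ with

$$g_n(u_{n+1})\le\min\big\{g_n(u_n),\ \inf\nolimits_S g_n+2^{-n}\big\}.$$

The first bound says that $\varepsilon\|u_{n+1}-u_n\|\le\|x-u_n\|-\|x-u_{n+1}\|$. These inequalities telescope, so $(u_n)$ converges to some $u\in S$ with $\|x-u\|\le\|x-a\|$. The second bound gives $\|x-u_{n+1}\|\le g_n(z)+2^{-n}$ for $z\in S$, and (2.1) follows in the limit. □

## 3. Subsmooth Generalized Constraint Equation

**Definition 3.1** ([5, Definition 3.1]). The equation (GCE) is *subsmooth* at $a\in S$ if each $\varepsilon>0$ admits a radius $\eta>0$ for which

$$\langle x_1^*,x-u\rangle-\langle y^*,y-b\rangle\le\varepsilon(\|x-u\|+\|y-b\|),\qquad \langle x_2^*,x'-u\rangle\le\varepsilon\|x'-u\| \tag{3.1}$$

hold for all of the following data:

- points $x\in X$, $x'\in A$, and $u\in S$ lying in $B(a,\eta)$, and $y\in F(x)\cap B(b,\eta)$;
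- functionals $y^*\in Y^*$, $x_1^*\in D_c^*F(u,b)(y^*)$, and $x_2^*\in N_c(A,u)$ of norm at most $1$.

*Remark 3.2.* When $\operatorname{Gr}(F)$ and $A$ are convex, their Clarke normals are the normals of convex analysis. Both left sides in (3.1) are then nonpositive, so (GCE) is subsmooth at every solution.

## 4. Main Results

We treat necessity, sufficiency, and strong subregularity in turn. The main proof, in Section 4.2, is independent of Section 4.1.

### 4.1. Necessary Conditions for Metric Subregularity

The following is [5, Theorem 4.1]. The proofs there and in [6, Proposition 4.1] use Clarke's sum rule.

**Theorem 4.1.** *Let $a\in S$, and suppose that (1.1) holds. Then*

$$\widehat N(S,u)\cap B_{X^*}\subseteq\kappa K(u)\quad\forall u\in S\cap B(a,\rho).$$

*Proof.* Fix such a point $u$ and $u^*\in\widehat N(S,u)\cap B_{X^*}$. Let $(h,k,l)$ belong to the convex cone $C:=T_c(\operatorname{Gr}(F),(u,b))\times T_c(A,u)$. With $t_n:=1/n$, choose $(h_n,k_n,l_n)\to(h,k,l)$ such that $b+t_nk_n\in F(u+t_nh_n)$ and $u+t_nl_n\in A$. For large $n$, (1.1) gives $s_n\in S$ with

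$$\|u+t_nh_n-s_n\|\le\kappa t_n(\|k_n\|+\|h_n-l_n\|)+t_n^2.$$

In particular $\|s_n-u\|=O(t_n)$, so $\limsup_n\langle u^*,s_n-u\rangle/t_n\le0$. Writing $t_nh_n=(u+t_nh_n-s_n)+(s_n-u)$, we obtain

$$\langle u^*,h\rangle\le\kappa(\|k\|+\|h-l\|).$$

Consequently the function

$$p(y,w):=\inf_{(h,k,l)\in C}\big\{\|y+k\|+\|w+h-l\|-\kappa^{-1}\langle u^*,h\rangle\big\}$$

satisfies $|p(y,w)|\le\|y\|+\|w\|$ on $Y\times X$. It is sublinear, so it has a linear minorant $(y^*,w^*)\in B_{Y^*}\times B_{X^*}$. Evaluation at $(-k,l-h)$ gives

$$\langle\kappa^{-1}u^*-w^*,h\rangle-\langle y^*,k\rangle+\langle w^*,l\rangle\le0\quad\forall(h,k,l)\in C.$$

Thus $w^*\in N_c(A,u)$ and $\kappa^{-1}u^*-w^*\in D_c^*F(u,b)(y^*)$, as required. □

### 4.2. Sufficient Conditions for Metric Subregularity

**Theorem 4.2.** *Suppose that (GCE) is subsmooth at $a\in S$ and that, for some $\tau,\delta>0$,*

$$N_c(S,u)\cap B_{X^*}\subseteq\tau K(u)\quad\forall u\in\operatorname{bd}(S)\cap B(a,\delta). \tag{4.1}$$

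*Then, for every $\kappa>\tau$, estimate (1.1) holds with some $\rho\in(0,\delta/2)$.*

This contains [5, Theorem 4.3], which has the same hypotheses and asserts (1.1) for the constants

$$\kappa=\frac{(1+\tau)(2+\varepsilon)}{1-2(1+\tau)\varepsilon}>2(1+\tau),\qquad 0<\varepsilon<\frac1{2(1+\tau)}.$$

*Proof.* Let $\kappa>0$ be a constant for which (1.1) fails for every $\rho>0$. It suffices to show that $\kappa\le\tau$. Fix $\varepsilon\in(0,1/2)$, and take a corresponding radius $\eta\le\delta$ from Definition 3.1.

*Step 1: the points.* Choose $x$ violating (1.1) with $(2+1/\kappa)\|x-a\|<\eta$. Take $u$ from Lemma 2.1 and put $r:=\|x-u\|$. Since $d(x,S)\le r$, there are $y\in F(x)$ and $x'\in A$ with

$$\kappa(\|y-b\|+\|x-x'\|)<d(x,S)\le r. \tag{4.2}$$

As $r\le\|x-a\|$, we have $x,x',u\in B(a,\eta)$ and $y\in B(b,\eta)$.

*Step 2: the normal.* For $h\in T_c(S,u)$, take $t_n:=1/n$ and $h_n\to h$ with $u+t_nh_n\in S$. By (2.1) and the triangle inequality,

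$$r\le\|x-u-t_nh_n\|+\varepsilon t_n\|h_n\|\le(1-t_n)r+t_n\big(\|x-u-h_n\|+\varepsilon\|h_n\|\big).$$

Subtracting $(1-t_n)r$, dividing by $t_n$, and passing to the limit, we get

$$r\le\|x-u-h\|+\varepsilon\|h\|\le(1+\varepsilon)\|x-u-h\|+\varepsilon r.$$

Let $u^*$ be a linear minorant of the sublinear function $d(\cdot,T_c(S,u))$ that agrees with it at $x-u$. This function is at most the norm and vanishes on $T_c(S,u)$. Hence $u^*\in N_c(S,u)\cap B_{X^*}$, and

$$\langle u^*,x-u\rangle\ge\frac{1-\varepsilon}{1+\varepsilon}\,r>(1-2\varepsilon)r.$$

In particular $u^*\ne0$, so $u\in\operatorname{bd}(S)$ and (4.1) gives $u^*\in\tau K(u)$.

*Step 3: the estimate.* Write $u^*=\tau(x_1^*+x_2^*)$, where $x_1^*\in D_c^*F(u,b)(y^*)$, $y^*\in B_{Y^*}$, and $x_2^*\in N_c(A,u)\cap B_{X^*}$. All three functionals have norm at most $M:=1+1/\tau$. Applying (3.1) to them after division by $M$ gives

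$$\begin{aligned}
\langle x_1^*,x-u\rangle&\le\|y-b\|+M\varepsilon(r+\|y-b\|),\\
\langle x_2^*,x-u\rangle&\le\|x-x'\|+M\varepsilon(r+\|x-x'\|).
\end{aligned}$$

Add these inequalities, multiply by $\tau/r$, and use (4.2):

$$1-2\varepsilon<\frac{\langle u^*,x-u\rangle}{r}\le\frac\tau\kappa+(1+\tau)\Big(2+\frac1\kappa\Big)\varepsilon.$$

Letting $\varepsilon\downarrow0$ in the outer terms yields $\kappa\le\tau$. □

For later use, note that Step 3 requires only the following of the pair $(u,u^*)$:

$$\begin{gathered}
u\in S\cap B(a,\eta),\qquad u^*\in B_{X^*}\cap\tau K(u),\\
\kappa(\|y-b\|+\|x-x'\|)<\|x-u\|,\qquad\langle u^*,x-u\rangle>(1-2\varepsilon)\|x-u\|.
\end{gathered} \tag{4.3}$$

The Asplund space version [5, Theorem 4.4] follows by changing Step 2. Here, and nowhere else, we use Fabian's fuzzy sum rule ([12]; see [13, Theorem 2.33]) in the following form. *If $X$ is Asplund and a convex Lipschitz function $g:X\to\mathbb R$ attains its minimum over the closed set $S$ at $u$, then there are $z_n\to u$ in $X$, $u_n\to u$ in $S$, subgradients $z_n^*\in\partial g(z_n)$, and normals $u_n^*\in\widehat N(S,u_n)$ with $\|z_n^*+u_n^*\|\to0$.*

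**Theorem 4.3.** *If $X$ is an Asplund space, Theorem 4.2 remains true with $\widehat N(S,u)$ in place of $N_c(S,u)$ in (4.1).*

*Proof.* Proceed as above through Step 1. By (2.1), $u$ minimizes $g(z):=\|x-z\|+\varepsilon\|z-u\|$ over $S$. The sequences given by the sum rule satisfy $\|z_n^*\|\le1+\varepsilon$ and

$$\langle-z_n^*,x-z_n\rangle\ge g(z_n)-g(x)\to(1-\varepsilon)r.$$

Hence $\limsup_n\|u_n^*\|\le1+\varepsilon$ and $\liminf_n\langle u_n^*,x-u_n\rangle\ge(1-\varepsilon)r$. For large $n$, it follows that $u_n^*\ne0$ and $u_n\in\operatorname{bd}(S)\cap B(a,\eta)$. Since $d(x,S)\le\|x-u_n\|\to r$, the pair $(u_n,u_n^*/\|u_n^*\|)$ eventually satisfies (4.3). Step 3 completes the proof. □

*Remark 4.4.* The range $\kappa>\tau$ cannot be enlarged. Take $X=Y=A=\mathbb R$, $F(x)=\{\arctan x\}$, and $a=b=0$. The hypotheses of Theorem 4.2 hold with $\tau=1$, but $|x|>|\arctan x|$ for every $x\ne0$.

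*Remark 4.5.* Theorem 4.2 contains the Bishop–Phelps theorem on the density of support points [9], whose classical proof also consists of a completeness argument and a separation. Indeed, let $S$ be closed and convex, let $a\in\operatorname{bd}(S)$, and set $F(x):=[d(x,S)^2,+\infty)$, $b:=0$, and $A:=X$. This equation is subsmooth by Remark 3.2 and is not metrically subregular at $a$. Thus (4.1) fails for every $\delta$, and $S$ has nonzero normals at points arbitrarily close to $a$.

### 4.3. Strong Metric Subregularity

The equation (GCE) is *strongly metrically subregular* at $a$ if (1.1) holds with $\|x-a\|$ in place of $d(x,S)$. The criterion of [5, Corollary 4.9] follows from Step 3, without Lemma 2.1.

**Corollary 4.6.** *Suppose that (GCE) is subsmooth at $a\in S$ and that $B_{X^*}\subseteq\tau K(a)$ for some $\tau>0$. Then, for every $\kappa>\tau$, there is $\rho>0$ such that*

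$$\|x-a\|\le\kappa\big(d(b,F(x))+d(x,A)\big)\quad\forall x\in B(a,\rho).$$

*Proof.* Suppose that this estimate fails for every $\rho$. Given $\varepsilon\in(0,1/2)$ and its radius $\eta$, choose $x,y,x'$ as in Step 1, with $u:=a$ and with $\|x-a\|$ in place of $d(x,S)$. Take $u^*\in B_{X^*}$ with $\langle u^*,x-a\rangle=\|x-a\|$. Then (4.3) holds, and Step 3 gives $\kappa\le\tau$, a contradiction. □
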